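# A Sharp Threshold for Predicting a Better World from Repeated Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A corrective transformation maps the true risks $p^*$ of a population to risks in a better world, using parameters computed from $m$ exact values of $p^*$. Dwork, Reingold and Rothblum showed that one outcome per individual suffices for multicalibration to the better world precisely when the transformation is sensitive only to first moments of risk. Their algorithm runs the parameter learner a number of times that is independent of $m$.

We determine how far this extends when each individual yields $k$ independent outcomes and the transformation depends, up to error $\varepsilon$, on the first $r$ moments. For fixed $r\ge2$, with $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(m)$, black-box learning has a sharp threshold at
$$k^*=\frac{\pi^2r^2m}{8\ln(1/\varepsilon)}.$$
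Any constant factor above $k^*$, $\mathrm{poly}(1/\varepsilon)$ calls to the transformation give vanishing error for a fixed collection of groups. Any constant factor below it, $2^{\Omega(m)}$ calls are needed in the worst case, even given the outcomes of the entire population. The obstacle is computational: for an unbounded learner that knows the transformation and the feature distribution, $r$ outcomes from each of $\mathrm{poly}(m)$ individuals suffice.

**Keywords and phrases** Algorithmic Fairness, Corrective Transformations, Multicalibration, Repeated Outcomes, Lower Bounds

## 1 Introduction

A rule for correcting unfair risks is naturally stated in terms of the risks themselves. It might inspect the success probabilities of $m$ random people, measure a disparity, and adjust everyone's probability accordingly. A learner who wants to predict the corrected probabilities sees only outcomes.

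Dwork, Reingold and Rothblum [5] characterized the rules $\tau$ for which this gap can be bridged. When no individual is observed twice, a predictor multicalibrated to $\tau(p^*)$ can be learned if and only if $\tau$ is *robust to random instantiations*: replacing each probability by a coin flip with that bias does not change what $\tau$ does on average. Their algorithm presents observed outcomes to the rule as though they were probabilities. It uses the rule as a black box, and the number of runs of the parameter learner does not depend on $m$. So in their setting, whatever can be learned can be learned with few calls.

Important corrections fall outside this result. Balance for the positive class, a non-robust example in [5], compares the ratio $\mathbf E[p^2]/\mathbf E[p]$ across groups. One outcome per individual does not determine this ratio, but two independent outcomes do. This suggests extending the theorem to rules that depend on $r$ moments, by collecting $r$ outcomes per individual. We show that the characterization extends in this way and that the efficiency does not.

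**Robustness of higher order.** Call a transformation *$(r,\varepsilon)$-robust* if its average effect changes by at most $\varepsilon$ whenever risks are re-randomized in a way that preserves their first $r$ moments. The case $r=1$ is the condition of [5].

▶ **Theorem 1** (Main Theorem – informal). *Fix $r\ge2$ and $\delta\in(0,1)$, and let $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(m)$. Consider black-box learners for the class of $(r,\varepsilon)$-robust transformations. With at most $(1-\delta)k^*$ outcomes per individual, estimating even the mean risk in the better world takes $2^{\Omega(m)}$ calls. With at least $(1+\delta)k^*$ outcomes, multicalibration error $\varepsilon^{\Omega(1)}$ on a collection $\mathcal C$ takes $O(\varepsilon^{-3}\log(2|\mathcal C|))$ calls.*

For example, take $r=2$ and $\varepsilon=m^{-1/2}$, the scale of ordinary sampling error. As the number of outcomes per individual crosses $\pi^2m/\ln m$, the number of calls drops from exponential to $O(m^{3/2})$.

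Three further results complete the picture.

- **The jump comes from approximate robustness.** If $\varepsilon=0$, and both $k$ and $m/k$ tend to infinity, the optimal number of calls for constant error is $\exp((1+o(1))r^2m/k)$ (Theorem 12).
- **The characterization survives.** When individuals do not repeat, robustness of order $r$ characterizes what an unbounded learner can learn from $r$ outcomes each. Polynomially many individuals suffice (Theorem 13).
- **Access to the code does not remove the hardness.** If learning parity with noise is hard, an explicit $(2,0)$-robust transformation cannot be learned in polynomial time from $m^{1-\delta}$ outcomes per individual (Theorem 14).

**Why the first moment is special.** A coin flip has the same mean as its bias. In contrast, the only distribution with the same two moments as a point mass is that point mass. Hence for $r\ge2$ the learner cannot manufacture a stand-in for $p^*$. We show that it can manufacture a stand-in for a *contaminated* copy of $p^*$, in which about an $r^2/(4k)$ fraction of the risks have been replaced, and that this rate is optimal.

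A call then contains about $V=r^2m/(4k)$ contaminated examples. Our algorithm adds further contamination and extrapolates back to none. This amplifies the robustness error by about $e^{\pi^2V/2}$, and $k^*$ is the point at which the amplification reaches $1/\varepsilon$.

For the lower bound, we build a transformation whose average effect is smaller than $\varepsilon$ at every contamination level the learner can reach. We then add a *gate* that suppresses the effect entirely at those levels. The gate preserves robustness, and the learner can open it only by an exponentially unlikely guess.

**On related work.** The closest work is [5]. Johnson et al. [8] and Ahdritz et al. [1] use repeated outcomes to calibrate higher moments of risk, and Tian, Kong and Valiant [14] use them to estimate the histogram of risks. These works concern the distribution of a single individual's risk. Our transformations may depend arbitrarily on the features and risks of $m$ individuals jointly. Structure theorems for $m$-sample testers with Boolean labels appear in [2, 6].

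Several of our tools are borrowed. Amplifying noise in order to extrapolate it away, and cancelling noise by signed sampling, are ideas from quantum error mitigation [13]. Obtaining an estimator by duality and analyzing it with a three-lines argument comes from population recovery [4, 9, 11]. Theorem 13 uses the conditioning argument of [10, 12], and Theorem 14 uses the familiar gap between noiseless and noisy parity [3].

## 2 Preliminaries and Setup

**Notation.** The feature space $\mathcal X$ is finite and carries a distribution $\mathcal D$. Expectations over features, and the norm $\|\cdot\|_1$ of functions on $\mathcal X$, refer to $\mathcal D$. We write $\mathrm{col}=\sum_x\mathcal D[x]^2$. A *predictor* is a map $p:\mathcal X\to[0,1]$, and $p^*$ is the true one. Hidden constants may depend on $r$ and $\delta$.

Following [1], a *$k$-snapshot* is a pair $(x,y)$ with $x\sim\mathcal D$ and $y\sim\mathrm{Bin}(k,p^*(x))$. The count $y$ is a sufficient statistic for $k$ independent outcomes, so a snapshot can simulate any smaller snapshot.

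A *mixture* $\mu$ assigns to each $x$ a finitely supported distribution $\mu_x$ on $[0,1]$. A predictor is a mixture of point masses. An *example* from $\mu$ is a pair $(x,t)$ with $x\sim\mathcal D$ and $t\sim\mu_x$. The random instantiation $\mathsf{RI}(\mu)$ draws $p(x)\sim\mu_x$ independently for all $x$. We write $\mu\equiv_r\nu$ if $\mu_x$ and $\nu_x$ have the same first $r$ moments for every $x$.

### 2.1 Multicalibration

▶ **Definition 2** (Multicalibration error). *The error of $\tilde q$ with respect to $q^*$ on a collection $\mathcal C$ of sets is*
$$\max_{S\in\mathcal C}\sum_v\Big|\mathbf E\big[\mathbf 1\{x\in S,\ \tilde q(x)=v\}\,(q^*(x)-v)\big]\Big|.$$

By Markov's inequality, error $\alpha$ implies $(\mathcal C,\sqrt{\alpha/\gamma},\gamma)$-multicalibration in the sense of [5]. We use the standard boosting algorithm of [7].

▶ **Fact 3.** *Error $O(\sqrt\alpha)$ can be achieved in $O(\alpha^{-2})$ rounds. Each round uses unlabeled features and $\pm\alpha$ estimates of $\mathbf E[gq^*]$ for $O(|\mathcal C|/\sqrt\alpha)$ functions $g:\mathcal X\to\{0,1\}$ fixed at its start.*

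**Proof.** Maintain a predictor $q$ and its rounding $\tilde q$ to a grid of mesh $\sqrt\alpha$. For each $g=\mathbf 1\{x\in S,\tilde q(x)=v\}$, estimate $\mathbf E[g(q^*-q)]$ within $2\alpha$. If an estimate exceeds $3\alpha$ in absolute value, add $\pm\alpha g$ to $q$ with the sign of the estimate, and clip to $[0,1]$. This lowers $\mathbf E(q-q^*)^2$ by at least $\alpha^2$. If no estimate does, $\tilde q$ has error $O(\sqrt\alpha)$. ◀

## 3 Transformations of Higher Order

An *$m$-example transformation* $(\mathcal L,\tau)$ is a transformation with prediction-based parameters, as in [5]. The randomized parameter learner $\mathcal L$ maps $m$ examples to a parameter $\varphi$, and $\tau_\varphi(x,t)\in[0,1]$ is the corrected risk. For a mixture $\mu$, define
$$F_\mu(x)=\mathbf E[\tau_\varphi(x,t)],$$
where $t\sim\mu_x$ and $\varphi$ is computed from $m$ independent examples from $\mu$. The target of learning is $q^*=F_{p^*}$, the canonical transformed predictor of [5].

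### 3.1 Robust Transformations

▶ **Definition 4** (Robustness of order $r$). *A transformation is $(r,\varepsilon)$-robust with respect to $\mathcal D$ if $\mu\equiv_r\nu$ implies $\|F_\mu-F_\nu\|_1\le\varepsilon$.*

Examples with distinct features have the same law under $\mu$ as under a random instantiation of $\mu$. Therefore
$$\big\|F_\mu-\mathbf E_{p\leftarrow\mathsf{RI}(\mu)}F_p\big\|_1\le(m+1)^2\,\mathrm{col}.\tag{1}$$
Drawing $p\leftarrow\mathsf{RI}(\mu)$ and then replacing each $p(x)$ by a coin flip gives a law that depends only on the first moments of $\mu$. Together with (1), this shows that for $r=1$ and negligible collision probability, Definition 4 is the condition of [5], measured in $L_1$ and up to a factor of two.

### 3.2 Our Goal: Correction with Few Calls

A *black-box learner* sees snapshots and makes adaptive *calls*. A call specifies arbitrary pairs $(x_0,t_0),\dots,(x_m,t_m)$. It runs $\mathcal L$ on the last $m$ pairs with fresh private coins and returns $\tau_\varphi(x_0,t_0)$. In all our lower bounds $\varphi$ is a bit and $\tau_\varphi\equiv\varphi$, so a call reveals the parameter itself.

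Our black-box lower bounds hold for a weak goal and generous data.

▶ **Definition 5** (Mean estimation and the census model). *A learner* estimates the mean *for a class of transformations if, for every transformation in the class and every $p^*$, its output satisfies $|\mathbf E\tilde q-\mathbf Eq^*|\le1/4$ with probability at least $2/3$.*

*In the* census model, *$\mathcal D$ is uniform on $\mathcal X=\{0,1\}^d$ with $d\ge m$, and the learner receives one independent count $y(x)\sim\mathrm{Bin}(k,p^*(x))$ for every $x\in\mathcal X$.*

Estimating the mean is multiaccuracy for $\mathcal C=\{\mathcal X\}$. A census simulates any $o(2^{d/2})$ independent snapshots up to statistical distance $o(1)$.

## 4 The Threshold

▶ **Theorem 6** (Main theorem). *Fix $r\ge2$ and $\delta\in(0,1)$. Let $\varepsilon=\varepsilon(m)\to0$ with $\ln(1/\varepsilon)=o(m)$, and let $k^*=\pi^2r^2m/(8\ln(1/\varepsilon))$. For all large $m$, the following hold for the class of $(r,\varepsilon)$-robust $m$-example transformations.*

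- *If $k\le(1-\delta)k^*$, every black-box learner that estimates the mean in the census model makes $2^{\Omega(m)}$ calls in the worst case.*
- *If $k\ge(1+\delta)k^*$, there is a black-box learner that, for every $\mathcal D$, $\mathcal C$ and $\beta$, achieves multicalibration error $\varepsilon^{\Omega(1)}$ with probability $1-\beta$. It makes $O(\varepsilon^{-3}\log(2|\mathcal C|/\beta))$ calls and uses $O(m)$ $k$-snapshots per call.*

Both directions use an analytic tool, which we prove in Section 4.1. For a sequence $c=(c_0,c_1,\dots)$, let $H_c(v)=\mathbf E[c_J]$ with $J\sim\mathrm{Poi}(v)$.

▶ **Proposition 7.** *Consider sequences with entries in $[-1,1]$, and let $V\to\infty$.*

**(a)** *There are sequences with $c_0=1-o(1)$ and $\sup_{v\ge V}|H_c(v)|\le e^{-(1-o(1))\pi^2V/2}$.*

**(b)** *For fixed $\delta>0$, if $\sup_{v\ge V}|H_c(v)|\le e^{-(1+\delta)\pi^2V/2}$, then $|c_0|\le e^{-\Omega(V)}$.*

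**Proof of Theorem 6.** Put $\lambda=\ln(1/\varepsilon)$. The assumptions give $\lambda\to\infty$, $k^*\to\infty$ and $e^{-\Omega(m)}=o(\varepsilon)$.

**Direction I: Too few outcomes ⇒ exponentially many calls.** We may assume $k=\lfloor(1-\delta)k^*\rfloor$. Let $\zeta=\delta/22$. Choose a constant $B\ge1$ such that $\mathbf E\min(Z^2,B)\ge1-\zeta$ for a standard normal $Z$.

Let $T_r$ be the Chebyshev polynomial of degree $r$, and set
$$u_0=\cos(\pi/r),\qquad\theta_0=\frac{1+u_0}2,\qquad\sigma^2=\theta_0(1-\theta_0).$$
Since $r\ge2$, the point $u_0$ is interior to $[-1,1]$. We have $T_r(u_0)=-1$ and $T_r'(u_0)=0$, and Chebyshev's differential equation gives $T_r''(u_0)=r^2/(4\sigma^2)$.

Choose a closed interval $I$ centered at $\theta_0$, of small constant length, such that for all $\theta\in I$ and $t\in[0,1]$,
$$\theta(1-\theta)\ge(1-\zeta)\sigma^2\quad\text{and}\quad|u_0+2(1-\zeta)(t-\theta)|\le1.$$
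This is possible because both inequalities are strict at $\theta=\theta_0$. Let $I'$ be the concentric closed interval of length $(1-\zeta/(2B))|I|$. Define a polynomial $\xi$ of degree at most $r$ and a loss $\ell$ by
$$\xi(u)=(1-\zeta)\,\frac{1+T_r(u_0+2(1-\zeta)u)}2+\frac{\zeta u^2}2,$$
$$\ell(t,\theta)=\begin{cases}\min\{k(t-\theta)^2/\sigma^2,\ B\}&\theta\in I',\\ B&\theta\notin I'.\end{cases}$$
Then $\xi(0)=0$, and $0\le\xi(t-\theta)\le1-\zeta/2$ on $[0,1]\times I$. For large $k$,
$$\min\{\xi(t-\theta),\zeta/2\}\ \ge\ (1-4\zeta)\frac{r^2}{4k}\,\ell(t,\theta)\qquad(t\in[0,1],\ \theta\in I').\tag{2}$$
To see this, note that the $u^2$ coefficient of $\xi$ exceeds $(1-\zeta)^3r^2/(4\sigma^2)$. So $\xi(u)\ge(1-4\zeta)r^2u^2/(4\sigma^2)$ in a fixed neighborhood of zero. Outside that neighborhood, $\xi(t-\theta)\ge\zeta(t-\theta)^2/2$ is bounded below by a constant. The right side of (2) is always $O(1/k)$.

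*The hidden world.* Draw $\theta(x)$ uniformly from $I$, independently for each $x$, and set $p^*=\theta$. Call $\theta$ *typical* if it maps at most a $\zeta/B$ fraction of $\mathcal X$ outside $I'$. This holds with probability $1-o(1)$.

The learner may search the census for unusually informative counts, so we need a bound that holds for every count.

▷ **Claim 8.** For large $k$, every $y\in\{0,\dots,k\}$ and every $t\in[0,1]$,
$$\mathbf E[\ell(t,\theta(x))\mid y(x)=y]\ge1-2\zeta.$$

*Proof.* Otherwise take a sequence of violations with $k\to\infty$ and $y/k\to s$. The posterior of $\theta(x)$ is $\mathrm{Beta}(y+1,k-y+1)$ conditioned on $I$.

Suppose $s$ is interior to $I$. Then $\sqrt k(\theta(x)-y/k)$ converges in law to $N(0,s(1-s))$. The functions $u\mapsto\min\{(u-h)^2/\sigma^2,B\}$ are uniformly bounded and uniformly Lipschitz, so their expectations converge uniformly in $h\in\mathbb R$. Under a centered normal law the expectation is smallest at $h=0$. The limit inferior of the expected loss is therefore at least
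$$\mathbf E\min\{(1-\zeta)Z^2,B\}\ge(1-\zeta)^2>1-2\zeta.$$

Suppose instead that $s$ is not interior to $I$. The log-likelihood divided by $k$ converges uniformly on $I$ to $s\ln\theta+(1-s)\ln(1-\theta)$, whose unique maximizer on $I$ is an endpoint. The posterior mass of $I'$ then tends to zero, and the expected loss tends to $B\ge1$. Both cases give a contradiction. ◁

In the *null run*, every call is answered by a fair coin. The calls then depend on $\theta$ only through the census, and given the census the values $\theta(x)$ are independent. Fix any $m'\ge\zeta m$ of the input positions of $\mathcal L$. By Claim 8 and Hoeffding's inequality, each call of the null run satisfies
$$\Pr\big[\text{these positions have distinct features and average loss}\le1-3\zeta\big]\le e^{-2\zeta^3m/B^2},\tag{3}$$
where the loss of a pair $(x,t)$ is $\ell(t,\theta(x))$.

*The transformation.* Let
$$V=(1-2\zeta)(1-4\zeta)(1-5\zeta)\frac{r^2m}{4k},\qquad\text{so that}\qquad\frac{\pi^2V}2\ge\frac{1-\delta/2}{1-\delta}\,\lambda.$$
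Proposition 7(a) gives a sequence $c$ with $c_0=1-o(1)$ and $\sup_{v\ge V}|H_c(v)|=o(\varepsilon)$. For $b\in\{-1,1\}$, the parameter learner $\mathcal L_{\theta,b}$ acts as follows.

1. **Gate.** Check that the first $m'=\lceil\zeta m\rceil$ examples have distinct features and average loss at most $1-3\zeta$. If not, output a fair coin.
2. Draw $M\sim\mathrm{Poi}((1-2\zeta)m)$. If $M>m-m'$, output a fair coin.
3. Mark each of the next $M$ examples $(x,t)$ independently with probability $\xi(t-\theta(x))$. If $J$ examples are marked, output $1$ with probability $(1+bc_J)/2$ and $0$ otherwise.

▷ **Claim 9.** For typical $\theta$, this transformation is $(r,\varepsilon)$-robust, and $F_\theta=(1+b)/2\pm o(1)$.

*Proof.* For a mixture $\mu$, let $G_\mu$ be the probability of passing the gate, and let
$$v(\mu)=(1-2\zeta)m\cdot\mathbf E_{(x,t)\sim\mu}[\xi(t-\theta(x))].$$
Since $\xi$ has degree at most $r$, $\mu\equiv_r\nu$ implies $v(\mu)=v(\nu)$. The gate is independent of the remaining examples, and Step 2 aborts with probability $e^{-\Omega(m)}$. Poisson thinning therefore gives
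$$F_\mu=\tfrac12+\tfrac b2\,G_\mu\,H_c(v(\mu))\pm e^{-\Omega(m)}.$$

If $v(\mu)\ge V$, then $|H_c(v(\mu))|=o(\varepsilon)$. If $v(\mu)<V$, then by (2) and typicality the expected loss of an example is at most $(1-5\zeta)+B\cdot\zeta/B=1-4\zeta$. In that case Hoeffding's inequality and $|\mathcal X|\ge2^m$ give $G_\mu\ge1-e^{-\Omega(m)}$.

In both cases $F_\mu=\frac12+\frac b2H_c(v(\mu))\pm o(\varepsilon)$, uniformly in $\mu$. This proves robustness. The second assertion follows from $v(\theta)=0$ and $H_c(0)=c_0$. ◁

Now choose $b$ uniformly, and suppose the learner makes at most $e^{\zeta^3m/B^2}$ calls. Couple the real run with the null run until a call passes the gate. By (3), the runs coincide with probability $1-o(1)$. The output of the null run is independent of $b$, and the two possible targets are $1-o(1)$ apart. So the learner succeeds with probability at most $1/2+o(1)$, whereas it must succeed with probability $2/3$ for every typical $\theta$. This proves the lower bound.

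**Direction II: Enough outcomes ⇒ few calls.** We may assume $k=\lceil(1+\delta)k^*\rceil$. We first construct an instantiation that matches $r$ moments using a small amount of negative mass.

▷ **Claim 10.** There are $\eta=r^2/(4k)+O(k^{-2})$ and finitely supported distributions $\omega_y^+,\omega_y^-$ on $[0,1]$, for $0\le y\le k$, such that
$$\mathbf E_{y\sim\mathrm{Bin}(k,t)}\Big[(1+\eta)\int f\,d\omega_y^+-\eta\int f\,d\omega_y^-\Big]=f(t)$$
for every $t\in[0,1]$ and every polynomial $f$ of degree at most $r$.

*Proof.* Define a linear functional on these polynomials by $b_y(t^j)=\prod_{i<j}\frac{y-i}{k-i}$. The formula for binomial factorial moments gives $\mathbf E\,b_y(f)=f(t)$.

Let $s=y/k$ and suppose $|f|\le1$ on $[0,1]$. Since $r$ is fixed, the coefficients of $f$ are $O(1)$. Expanding the product gives, uniformly in $y$,
$$b_y(f)=f(s)-\frac{s(1-s)f''(s)}{2k}+O(k^{-2}).$$
Write $s=(1-\cos u)/2$ and $g(u)=f((1-\cos u)/2)$. Then $g''(u)=s(1-s)f''(s)+\frac12(1-2s)f'(s)$, so
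$$b_y(f)=f\Big(s+\frac{1-2s}{4k}\Big)-\frac{g''(u)}{2k}+O(k^{-2}).$$
The argument of $f$ lies in $[0,1]$. The function $g$ is a trigonometric polynomial of degree at most $r$ bounded by one, so Bernstein's inequality gives $|g''|\le r^2$. Hence $b_y$ has norm at most $1+2\eta$, with $\eta$ as claimed.

By finite-dimensional duality, $b_y/(1+2\eta)$ is a finite convex combination of point evaluations and their negatives. Since $b_y(1)=1$, the positive and negative weights of $b_y$ total $1+\eta$ and $\eta$. ◁

Let $\mu_x^\pm$ be the average of $\omega_y^\pm$ over $y\sim\mathrm{Bin}(k,p^*(x))$. One snapshot yields one example from either $\mu^+$ or $\mu^-$. With $z_0=\eta/(1+\eta)$, Claim 10 says that $\mu^+\equiv_r(1-z_0)p^*+z_0\mu^-$, where the combination is a mixture of distributions. Consequently, for $z\in[z_0,1]$,
$$\mu^z:=\frac{(1-z)\mu^++(z-z_0)\mu^-}{1-z_0}\ \equiv_r\ (1-z)p^*+z\mu^-=:\nu^z.\tag{4}$$
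We can sample from $\mu^z$, and our target is $F_{\nu^0}$. Let $n=m+1$. Let $B_z\in\mathbb R^{\{0,\dots,n\}}$ be the probability vector of $\mathrm{Bin}(n,z)$, and let $e_0=B_0$.

▷ **Claim 11.** There are a constant $a\in(0,1/4]$ and a finitely supported $\rho:[z_0,1]\to\mathbb R$ such that
$$\Big\|e_0-\sum_z\rho(z)B_z\Big\|_1+\varepsilon\|\rho\|_1\le\varepsilon^a.$$

*Proof.* Let $K$ be the set of $c\in[-1,1]^{n+1}$ with $|\langle B_z,c\rangle|\le\varepsilon$ for all $z\in[z_0,1]$. Its polar is the convex hull of the $\ell_1$ unit ball and the vectors $\pm B_z/\varepsilon$. So it suffices to show that $|c_0|\le\varepsilon^a$ on $K$.

Extend $c\in K$ by $c_j=c_n$ for $j>n$. Let $\Gamma$ be the $(n+1)$-st arrival time of a unit-rate Poisson process. Given $\Gamma$, the earlier arrivals are $n$ independent uniform points of $[0,\Gamma]$. Hence
$$H_c(v)=\mathbf E\,\langle B_{\min(1,v/\Gamma)},c\rangle.$$
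Take $V=2\lambda/(\pi^2(1+\delta/2))$. Since $nz_0\le(1+o(1))\,2\lambda/(\pi^2(1+\delta))$, we have $V/z_0\ge(1+\Omega(1))n$. Thus $\Pr[\Gamma>V/z_0]=e^{-\Omega(m)}\le\varepsilon$, and $|H_c(v)|\le2\varepsilon$ for all $v\ge V$. Proposition 7(b), applied to $c/2$ with $\delta/2$, gives $|c_0|\le\varepsilon^{\Omega(1)}$. ◁

Neither $\omega_y^\pm$ nor $\rho$ depends on the transformation or on the data.

> **Algorithm 1** Generating one labeled sample.
>
> 1. Draw $z$ with probability $|\rho(z)|/\|\rho\|_1$.
> 2. For $i=0,\dots,m$, take a fresh snapshot $(x_i,y_i)$. With probability $(1-z)/(1-z_0)$ draw $t_i\sim\omega^+_{y_i}$. Otherwise draw $t_i\sim\omega^-_{y_i}$.
> 3. Make one call on $(x_0,t_0),\dots,(x_m,t_m)$, and let $A$ be the answer.
> 4. Output $(x_0,Y)$, where $Y=\|\rho\|_1\cdot\mathrm{sign}(\rho(z))\cdot A$.

The conditional mean of the label is $q(x)=\mathbf E[Y\mid x_0=x]=\sum_z\rho(z)F_{\mu^z}(x)$. By (4) and robustness, $q$ is within $\varepsilon\|\rho\|_1$ of $\sum_z\rho(z)F_{\nu^z}$ in $L_1$.

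In the definition of $F_{\nu^z}(x)$, condition on how many of the $n$ risks are drawn from $\mu^-$. This gives $F_{\nu^z}(x)=\langle B_z,c(x)\rangle$, where $c(x)\in[0,1]^{n+1}$ does not depend on $z$ and $c_0(x)=q^*(x)$. Claim 11 now yields
$$\|q-q^*\|_1\le\varepsilon^a\qquad\text{and}\qquad|Y|\le\varepsilon^{a-1}.$$
By Hoeffding's inequality, averaging $g(x_0)Y$ over $O(\varepsilon^{-2}\log(2/\beta'))$ samples estimates $\mathbf E[gq^*]$ within $2\varepsilon^a$, except with probability $\beta'$.

Apply Fact 3 with $\alpha=2\varepsilon^a$, using fresh samples in each round and a union bound over all estimates. The error is $O(\varepsilon^{a/2})$. The number of calls is $O(\varepsilon^{-2-2a}\log(|\mathcal C|/(\beta\varepsilon)))$, which is within the stated bound. ◀

### 4.1 The Extrapolation Bound

**Proof of Proposition 7.** We work in the strip $0\le\operatorname{Re}w\le1/2$. There $\psi(w)=\pi\cot(\pi w)-1/w$ is analytic and bounded, and it is purely imaginary on $\operatorname{Re}w=0$. For $\Lambda>0$ let
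$$\Phi(w)=\exp\big(\Lambda(1-2w)-V\pi\cot\pi w\big).$$
Then $|\Phi|=e^\Lambda$ on the left boundary (for $w\ne0$), and $|\Phi|=1$ on the right boundary.

**Part (a).** Take $\Lambda=\pi^2V/2$ and $s=V^{3/4}$. With $w=\frac12+iy$, define
$$c_j=\sqrt{s/\pi}\int_{\mathbb R}e^{s(w-1/2)^2}\,\Phi(w)^{-1}\,(1-1/w)^j\,dy.$$
These numbers are real by conjugate symmetry. They lie in $[-1,1]$ because $|1-1/w|=1$ on this line. For $Y\sim N(0,1/(2s))$,
$$c_0=\mathbf E\cos\big(V\pi(\pi Y-\tanh\pi Y)\big)\ge1-O(V^2\,\mathbf EY^6)=1-O(V^{-1/4}).$$
Summing against the Poisson weights gives
$$H_c(v)=\sqrt{s/\pi}\int_{\mathbb R}\exp\Big(s(w-\tfrac12)^2-\Lambda(1-2w)+V\psi(w)-\frac{v-V}w\Big)\,dy.$$
For $v\ge V$ the integrand is analytic in the strip away from $0$, and is bounded by a multiple of $e^{-s(\operatorname{Im}w)^2}$. By Cauchy's theorem and dominated convergence, we may move the contour to $w=iy$. There the integrand has modulus $e^{s/4-sy^2-\Lambda}$. Hence $|H_c(v)|\le e^{s/4-\Lambda}$.

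**Part (b).** Choose $\kappa$ with $(1-\kappa)(1+\delta)=1+\delta/2$. Replacing $c_j$ by $(1-\kappa)^jc_j$ preserves $c_0$ and turns $H_c(v)$ into $e^{-\kappa v}H_c((1-\kappa)v)$. After also replacing $V$ by $V/(1-\kappa)$, we may assume that
$$|c_j|\le(1-\kappa)^j,\qquad|H_c(v)|\le e^{-\Lambda-\kappa v}\ \text{ for }v\ge V,\qquad\Lambda=(1+\delta/2)\pi^2V/2.$$
Define
$$P(w)=\frac1{1-w}\sum_jc_j\Big(\frac w{w-1}\Big)^j,\qquad Q(w)=-\frac1w\int_0^VH_c(v)e^{v/w}\,dv,\qquad R=P-Q.$$
On $\operatorname{Re}w\le1/2$, the function $P$ is analytic and satisfies $|P(w)|\le1/(\kappa|1-w|)$. Also $P(0)=c_0$. The function $Q$ is analytic away from $0$ and is $O(1/|w|)$ at infinity. Write $\|\cdot\|_{[x]}$ for the $L_2$ norm on the line $\operatorname{Re}w=x$.

For imaginary $w\neq0$, termwise integration gives $P(w)=-\frac1w\int_0^\infty H_c(v)e^{v/w}dv$. So $R$ is the same expression with the integral taken over $[V,\infty)$. The substitution $y\mapsto1/y$ and Plancherel's theorem give
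$$\|R\|_{[0]}^2=2\pi\int_V^\infty H_c(v)^2\,dv=O(e^{-2\Lambda}).$$

Integration by parts shows that $e^{-V/w}Q(w)=-\frac1w\int_0^VH_c(v)e^{(v-V)/w}dv$ is bounded in the strip. It follows that $|R\Phi|\le C_V/(1+|w|)$ there, for some finite $C_V$. The $L_2$ form of the three-lines theorem therefore applies: the norm of $R\Phi$ on an interior line is at most the larger of its two boundary norms. With $N=\|R\|_{[1/2]}<\infty$, this gives
$$\|R\Phi\|_{[x]}\le O(1)+N\qquad(0<x<1/2).$$

On the line $x=1/2-u$,
$$\operatorname{Re}\cot\pi w=\frac{\sin2\pi u}{\cos2\pi u+\cosh(2\pi\operatorname{Im}w)}\le\tan\pi u.$$
Thus $\ln|\Phi|\ge V\pi\big((1+\delta/2)\pi u-\tan\pi u\big)$, which is $\Omega(V)$ for a small constant $u>0$. Fix this $u$ and $x$. Then
$$\|R\|_{[x]}\le e^{-\Omega(V)}(O(1)+N).\tag{5}$$

The function $P$ lies in the Hardy space $H^2$ of the half-plane to the left of this line, and $Q$ lies in $H^2$ of the half-plane to its right. By the Paley–Wiener theorem they are orthogonal on the line. Hence both $\|P\|_{[x]}$ and $\|Q\|_{[x]}$ are at most $\|R\|_{[x]}$. Since $\|Q\|_{[1/2]}\le\|Q\|_{[x]}$, we get
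$$N\le\|P\|_{[1/2]}+\|Q\|_{[1/2]}\le O(1)+e^{-\Omega(V)}(O(1)+N).$$
So $N=O(1)$ for large $V$, and (5) gives $\|P\|_{[x]}\le e^{-\Omega(V)}$. Finally, Cauchy's formula and the Cauchy–Schwarz inequality give $|c_0|=|P(0)|\le\|P\|_{[x]}/\sqrt{4\pi x}$. ◀

### 4.2 Exactly Robust Transformations

The gate exploits the slack $\varepsilon$. Without slack there is no jump, and we can find the exact exponent.

▶ **Theorem 12.** *Fix $r\ge2$, and let $k\to\infty$ and $m/k\to\infty$. For $(r,0)$-robust transformations, a black-box learner needs $\exp((1-o(1))r^2m/k)$ calls to estimate the mean in the census model. Conversely, multicalibration error $\alpha$ is achievable with probability $1-\beta$ using*
$$\exp\big((1+o(1))r^2m/k\big)\cdot\mathrm{poly}(1/\alpha)\log(2|\mathcal C|/\beta)$$
*calls and $O(m)$ snapshots per call.*

**Proof.** *Lower bound.* Use the hidden world of Direction I, with an arbitrarily small constant $\zeta$. The parameter learner checks that all $m$ features are distinct, and that at most $\zeta m/B$ of them have $\theta(x_i)\notin I'$. If either check fails, it outputs a fair coin. Otherwise it outputs $1$ with probability
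$$\frac12+\frac b2\prod_{i=1}^m\big(1-2\xi(t_i-\theta(x_i))\big).$$
The checks ignore the $t_i$, and the product has degree at most $r$ in each $t_i$. So the transformation is $(r,0)$-robust. For a $1-o(1)$ fraction of $\theta$, random features pass both checks with probability $1-o(1)$, and then $F_\theta=(1+b)/2\pm o(1)$.

Say a call is *lucky* if its features are distinct and its average loss is at most $1-3\zeta$. We have $|1-2\xi|\le\exp(-2\min\{\xi,\zeta/2\})$. By (2), the answer to any call that is not lucky has bias at most
$$\Delta=\exp\big(-(1-4\zeta)^2r^2m/(2k)\big).$$

Suppose there are $o(\Delta^{-2})$ calls. Consider the hybrid run that answers lucky calls by fair coins and all others correctly. By the chain rule, the KL divergence of the null run from the hybrid run, jointly with $\theta$ and $b$, is $O(\Delta^2)$ per call and so $o(1)$ in total. By (3), the null run contains a lucky call with probability $o(1)$. The same then holds for the hybrid run, so all three runs are within statistical distance $o(1)$. As before, the learner succeeds with probability at most $1/2+o(1)$. Now let $\zeta\to0$.

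*Upper bound.* On the support of $\mathcal D$, the polynomials $z\mapsto F_{\mu^z}(x)$ and $z\mapsto F_{\nu^z}(x)$ agree on $[z_0,1]$. Hence they agree at $z=0$, where $\mu^0=(1+\eta)\mu^+-\eta\mu^-$ is a signed mixture.

Draw each of the $m+1$ pairs from $\mu^-$ with probability $\eta/(1+2\eta)$, and otherwise from $\mu^+$. Multiply the answer by $(1+2\eta)^{m+1}$, and by $-1$ for each draw from $\mu^-$. The resulting label has conditional mean $q^*(x_0)$ and magnitude at most $\exp((1+o(1))r^2m/(2k))$. Hoeffding's inequality and Fact 3 finish the proof. ◀

## 5 Beyond Black Boxes

### 5.1 The Characterization for Unbounded Learners

Here the learner knows $\mathcal D$ and the transformation, and only its data are limited.

▶ **Theorem 13.** *Fix $r\ge1$, a distribution $\mathcal D$, and an $m$-example transformation.*

- *If the transformation is not $(r,\varepsilon)$-robust, there is a set $S$ such that every learner with $n$ $r$-snapshots has, for some $p^*$,*
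$$\mathbf E\,\big|\mathbf E_x[\mathbf 1_S(\tilde q-q^*)]\big|\ge\varepsilon/4-(n+m+1)^2\,\mathrm{col}.$$
- *If it is $(r,\varepsilon)$-robust, then for all $\mathcal C$, $\alpha$ and $\beta$, multicalibration error $O(\sqrt{\varepsilon+\alpha})$ is achievable with probability $1-\beta$ from $\tilde O(m^4)\,\mathrm{poly}(1/\alpha)\log(2|\mathcal C|/\beta)$ $r$-snapshots.*

**Proof.**

**Direction I: Necessity.** This is the argument of [5]. Take $\mu\equiv_r\nu$ and a set $S$ with $|\mathbf E[\mathbf 1_S(F_\mu-F_\nu)]|>\varepsilon/2$. Draw $p^*$ from $\mathsf{RI}(\mu)$ or from $\mathsf{RI}(\nu)$. Unless a feature repeats, the snapshots have the same law in both experiments. By (1), the two expected values of $\mathbf E[\mathbf 1_Sq^*]$ differ by at least $\varepsilon/2-2(m+1)^2\mathrm{col}$. The triangle inequality gives the bound.

**Direction II: Sufficiency.** Fix $g:\mathcal X\to\{0,1\}$, and let $f(\mu)=\mathbf E[gF_\mu]$ and $M=m+1$. Note that $f(\mu)$ is the expectation of a $[0,1]$-valued function of $M$ independent examples. We show how to estimate $f(p^*)$ with expected error $O(\varepsilon+\alpha)$ from $n=\tilde O(M^4/\alpha^6)$ snapshots. Taking medians and applying Fact 3 then proves the theorem.

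*Nearly matching moments.* Let $d(\mu,\nu)$ be the statistical distance between the $r$-snapshots generated by $\mu$ and by $\nu$. We claim that
$$|f(\mu)-f(\nu)|\le\varepsilon+O(M\,d(\mu,\nu)).\tag{6}$$
Let $L_0,\dots,L_r$ be the Lagrange polynomials for the nodes $i/r$, and let $D_i(x)=\int L_i\,d(\mu_x-\nu_x)$. Then $\sum_iD_i(x)=0$. Each $L_i$ is a fixed linear combination of the polynomials $\binom ryt^y(1-t)^{r-y}$, so $\mathbf E\sum_i|D_i(x)|=O(d(\mu,\nu))$.

At each node $i/r$, add mass $\max(-D_i(x),0)$ to $\mu_x$ and mass $\max(D_i(x),0)$ to $\nu_x$, and then normalize. The new mixtures have the same first $r$ moments, and the law of an example has moved by $O(d(\mu,\nu))$ in each. This proves (6).

*Reduction to a prior.* Round $p^*$ to a grid $G$ of mesh $\alpha/n$, where $n\geq M$. This changes the data by $O(\alpha)$ in statistical distance, and by (6) it changes $f$ by at most $\varepsilon+O(\alpha)$. So we may assume that $p^*$ lies in the finite set $G^{\mathcal X}$. By the minimax theorem, it suffices to give an estimator for each prior on this set.

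Let $T=\lceil M^2\ln|G|/\alpha^4\rceil$, and take $n=\tilde O(M^4/\alpha^6)$ with $n\ge M^2T\ln|G|/\alpha^2$. Let $O_1,\dots,O_n$ be the snapshots. For the analysis only, let $W_1,W_2,\dots$ be further independent exact examples $(x,p^*(x))$. Choose $i\in\{0,\dots,n-1\}$ and $s\in\{0,\dots,T-1\}$ uniformly.

Let $\mu_x$ be the posterior law of $p^*(x)$ given $O_{\le i}$. Let $\nu_x$ be its posterior law given $O_{\le i}$ and $W_{\le s}$. The estimator outputs $f(\mu)$. We compare both $f(\mu)$ and $f(p^*)$ with $f(\nu)$.

*Exact examples barely change the next snapshot.* For each $s$, the chain rule gives
$$\sum_{i<n}I(O_{i+1};W_{\le s}\mid O_{\le i})=I(O_{\le n};W_{\le s})\le s\ln|G|.$$
The inequality holds because the features in $W_{\le s}$ are independent of the snapshots. By Pinsker's inequality, $\mathbf E\,d(\mu,\nu)\le\sqrt{T\ln|G|/n}\le\alpha/M$. So (6) gives $\mathbf E|f(\mu)-f(\nu)|\le\varepsilon+O(\alpha)$.

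*Exact examples nearly determine $f$.* For fixed $i$ and a fresh feature $x$, let $h_s$ be the entropy of $p^*(x)$ given $x$, $O_{\le i}$ and $W_{\le s}$. This sequence is nonincreasing and lies in $[0,\ln|G|]$.

Compare the conditional law of the next $2M$ exact examples with $2M$ independent examples from $\nu$. The expected KL divergence is $\sum_{j<2M}(h_s-h_{s+j})$. Its average over $s$ is at most $2M^2\ln|G|/T\le2\alpha^4$, so the expected statistical distance is at most $\alpha^2$.

The conditional expectations of $f(p^*)$ and $f(p^*)^2$ are expectations of $[0,1]$-valued functions of those $2M$ examples. Under independent examples from $\nu$, the same functions have expectations $f(\nu)$ and $f(\nu)^2$. Hence $\mathbf E(f(p^*)-f(\nu))^2\le3\alpha^2$.

Together, the two comparisons give $\mathbf E|f(\mu)-f(p^*)|\le\varepsilon+O(\alpha)$. ◀

### 5.2 An Explicit Hard Transformation

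The decisional learning parity with noise (LPN) assumption concerns samples $(x,\langle s,x\rangle\oplus e)$, where $s\in\mathbb F_2^d$ is a uniform secret, $x$ is uniform and $e\sim\mathrm{Ber}(1/4)$. It states that no polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with non-negligible advantage.

▶ **Theorem 14.** *Assume LPN and fix $\delta\in(0,1)$. There is an explicit polynomial-time $(2,0)$-robust $m$-example transformation for which no $\mathrm{poly}(m)$-time learner estimates the mean from $k$-snapshots with $k\le m^{1-\delta}$.*

**Proof.** Let $d=\lceil m^{\delta/3}\rceil$, and let $\mathcal D$ be uniform on $\mathbb F_2^d$. The parameter learner keeps each example $(x,t)$ with probability $(2t-1)^2$. It outputs $1$ if the kept features span $\mathbb F_2^d$, and $0$ otherwise. Its output law depends on only two moments, so the transformation is $(2,0)$-robust.

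Let $\Delta$ be a power of two with $2d/m\le\Delta^2<8d/m$. For a Boolean function $h$, let $p_h(x)=\frac12+\Delta(1-h(x))$. If $h$ is a nonzero parity, all kept features lie in its kernel, so $q^*=0$. If $h$ is uniformly random, then with probability $1-o(1)$ at least $2d$ features are kept, and up to collisions they are independent and uniform. So $q^*=1-o(1)$ for a $1-o(1)$ fraction of $h$.

It remains to generate snapshots from noisy values of $h$. Let $P_0=\mathrm{Bin}(k,\frac12+\Delta)$ and $P_1=\mathrm{Bin}(k,\frac12)$. The signed measures $Q_j=(3P_j-P_{1-j})/2$ satisfy
$$\tfrac34Q_j+\tfrac14Q_{1-j}=P_j.$$
Since $\ln(P_0(y)/P_1(y))=2\Delta(2y-k)+O(k\Delta^2)$ and $k\Delta^2=m^{-\Omega(1)}$, both $Q_j(y)$ are nonnegative whenever $|2y-k|\le1/(4\Delta)$. By Hoeffding's inequality, their negative mass is at most $\exp(-m^{\Omega(1)})$. Discard it and renormalize.

Map each challenge sample $(x,j)$ to $(x,y)$ with $y\sim Q_j$. Up to negligible statistical distance, LPN samples become snapshots of $p_h$ for a random parity $h$. Uniform samples become snapshots of $p_h$ for a uniformly random $h$. A learner that estimates the mean would distinguish the two cases with advantage $1/3-o(1)$. ◀

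## References

1. G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale, and U. Wieder. Provable uncertainty decomposition via higher-order calibration. arXiv:2412.18808, 2024.
2. E. Blais and Y. Yoshida. A characterization of constant-sample testable properties. *Random Structures & Algorithms*, 2019.
3. A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.
4. A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.
5. C. Dwork, O. Reingold, and G. N. Rothblum. From the real towards the ideal: Risk prediction in a better world. In *FORC*, 2023.
6. C. Dwork and P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653, 2025.
7. Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.
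8. D. D. Johnson, D. Tarlow, D. Duvenaud, and C. J. Maddison. Experts don't cheat: Learning what you don't know by predicting pairs. In *ICML*, 2024.
9. A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *FOCS*, 2013.
10. A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
11. Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.
12. P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.
13. K. Temme, S. Bravyi, and J. M. Gambetta. Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 2017.
14. K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.
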